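# Asymptotically Optimal Competitive Ratios for Gini-Based Ad Serving with Known Audience Sizes

Claude

*Autonomous unpublished manuscript*

We study the online version of the Gini-based display advertising model of Lejeune and Turner (2019). Divisible audience segments arrive in adversarial order. The publisher knows its $n$ contracts and the size of each target audience, but not how the audiences overlap, and it maximizes revenue net of the Gini spreading penalty. Let $a$ be the penalty weight divided by the lowest contract price. We determine how the optimal competitive ratio behaves as $n$ grows, for every fixed $a$. First, for $a<1$ it converges to $\min\{\gamma,1-a\}$, where $\ln\frac1{1-\gamma}+\gamma\operatorname{artanh}a=1$. This extends the classical $1-1/e$ to an objective under which impressions are complements. Second, for $a=1$ it is $(2+o(1))/\ln n$. Third, for $a>1$ it is $\Theta(1/n)$. Our policies are explicit and deterministic, and the matching impossibility results also hold for randomized policies.

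*Key words*: Online Advertising, Gini Index, Competitive Analysis, Primal-Dual Method, Spreading Impressions

## 1. Introduction

A guaranteed display contract promises a number of impressions from a target audience, and the advertiser expects them to be spread evenly over that audience. Lejeune and Turner (2019) measure this spread with a Gini coefficient and show how to compute an optimal plan from a forecast of every audience segment. Ads are served as traffic arrives, however, and forecasting every intersection of the advertisers' targets is much harder than estimating the size of each target. Those authors sketch a forecast-based serving algorithm and leave its formal analysis open. Behind this lies a more basic question: how much of the value of a well-spread plan can any real-time system secure without a segment-level forecast?

We answer this question for their single-period model, with arbitrary demands, prices and targeting, when impressions are divisible and audience sizes are known. Specifically, we (1) find the limiting optimal competitive ratio for net revenue when the penalty weight is below every contract price; (2) find its sharp asymptotics when the weight equals the lowest price; (3) show that, for any larger weight, giving each campaign a fixed small share is worst-case optimal up to a factor independent of $n$; and (4) give explicit policies that attain these bounds. Theorem 1 states the results.

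We first review related work (§2), state the model and the theorem (§3), and record three properties of the objective (§4). We then present the policies (§5), the hard instances (§6), and some extensions (§7). The longer proofs are in the appendices.

## 2. Background

### 2.1. Advertising Background

One research stream computes representative allocations from distributional information. Ghosh et al. (2009) obtain them by bidding in a spot market, while Vee et al. (2010) and Bharadwaj et al. (2012) turn traffic forecasts into compact serving plans. Lejeune and Turner (2019) belong to this stream. In a second stream, Bhalgat et al. (2012) obtain the ratio $1-1/e$ for smooth delivery over time, which they express through packing constraints. Balseiro et al. (2020) prove regret bounds for allocation with a regularizer on total resource consumption. We know of no competitive analysis of the Gini objective.

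### 2.2. Online Allocation Background

Without a spreading penalty, the optimal ratio is $1-1/e$ (Karp et al. 1990, Kalyanasundaram and Pruhs 2000, Mehta et al. 2007). Devanur and Jain (2012) treat concave returns, and Patton (2025) obtains $1-1/e$ for monotone concave objectives with diminishing returns. Kesselheim et al. (2026) recover this bound by a minimax argument. Banerjee et al. (2026) study equality *across* agents, whereas we need equality *within* each agent's bundle. Sun and Lin (2026) study rewards that are convex in the quantity assigned, without targeting.

The Gini objective is concave, but serving one segment raises the marginal value of serving another, so these results do not cover it. Applied to gross revenue, they give $(1-a)(1-1/e)$ for $a<1$ and nothing for $a\ge1$.

We borrow several ideas. Splitting value into payments and surplus is the online primal-dual method (Buchbinder et al. 2007, Eden et al. 2021). Buying just enough whenever the price sets a record follows El-Yaniv et al. (2001). Decreasing consumption schedules hedge an unknown horizon in Balseiro et al. (2023). The inequality behind Lemma EC.1 corresponds to the formula for the magnitude of an interval (Leinster and Willerton 2013).

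## 3. Model

### 3.1. Online Gini-Based Model

Campaign $j$ has a price $p_j>0$, an audience size $\hat s_j$ and a demand $d_j\in(0,\hat s_j]$, all known in advance. Let $\theta_j=d_j/\hat s_j$.

Finitely many segments arrive one at a time. Segment $i$ reveals its size $s_i>0$ and the set $\Gamma(i)$ of campaigns that target it. Distinct segments, such as two regions, may have the same set. The segments $\Gamma(j)$ targeted by campaign $j$ have total size $\hat s_j$.

When segment $i$ arrives, the publisher irrevocably chooses shares $x_{ij}\ge0$ with $\sum_{j\in\Gamma(i)}x_{ij}\le1$. Deliveries $w_j=\sum_{i\in\Gamma(j)}s_ix_{ij}$ may not exceed $d_j$. Given a weight $\alpha>0$, *net revenue* is

$$R=\sum_jV_j,\qquad V_j=p_jw_j-\alpha w_jG_j,\qquad w_jG_j=\frac1{\hat s_j}\sum_{h,i\in\Gamma(j),\,h<i}s_hs_i|x_{hj}-x_{ij}|.$$

Here $G_j$ is campaign $j$'s Gini coefficient. Model (SG) of Lejeune and Turner minimizes $\sum_jp_jd_j-R$, so it has the same optimal plans. All our ratios refer to $R$.

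Let $\mathrm{OPT}$ be the largest net revenue in hindsight. A policy is $\rho$-*competitive* if $\mathbb E[R]\ge\rho\,\mathrm{OPT}$ on every instance. Let $\rho_n(a)$ be the supremum of the ratios achievable by randomized policies on instances with at most $n$ campaigns and $\alpha\le ap_j$ for all $j$.

### 3.2. Main Result

For $a\in(0,1)$, let $\gamma(a)\in(0,1)$ be the unique solution of

$$\ln\frac1{1-\gamma}+\gamma\operatorname{artanh}a=1,\tag{1}$$

and let $\rho(a)=\min\{\gamma(a),1-a\}$.

**THEOREM 1.**

1. *If $0<a<1$, then $\rho_n(a)\ge\rho(a)$ for every $n$, and $\lim_{n\to\infty}\rho_n(a)=\rho(a)$.*
2. *$\rho_n(1)=(2+o(1))/\ln n$ as $n\to\infty$.*
3. *If $a>1$, then $1/n\le\rho_n(a)\le C(a)/n$ for a constant $C(a)$.*

*All the lower bounds hold when only deterministic policies are allowed.*

We have $\gamma(a)\le1-a$ exactly when $-\ln a+(1-a)\operatorname{artanh}a\ge1$. The left side is decreasing, so the two branches of $\rho$ cross once, at $a^*=0.483\ldots$

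| $a$ | $\to0$ | 0.1 | 0.25 | 0.4 | $a^*$ | 0.75 | 0.9 |
|---|---|---|---|---|---|---|---|
| $(1-a)(1-1/e)$ | 0.632 | 0.569 | 0.474 | 0.379 | 0.327 | 0.158 | 0.063 |
| $\rho(a)$ | 0.632 | 0.609 | 0.574 | 0.538 | 0.517 | 0.250 | 0.100 |

**Table 1** The guarantee implied by earlier work and the limiting optimal ratio.

## 4. Model Properties

Fix a campaign and write $a_j=\alpha/p_j$, $b_j=1-a_j$, $\sigma_i=s_i/\hat s_j$ and $x_i=x_{ij}$. Sums run over $\Gamma(j)$ in arrival order. Since $2\min\{x,x'\}=x+x'-|x-x'|$,

$$V_j=p_j\hat s_j\Big[b_j\sum_i\sigma_ix_i+a_j\Phi(x)\Big],\qquad\Phi(x)=\sum_{h,i}\sigma_h\sigma_i\min\{x_h,x_i\}.\tag{2}$$

The quantity $\Phi$ is the mean share times $1-G_j$, which is the welfare index of Sen (1976). Our first two properties follow directly from (2).

**Property 1 (Superadditivity).** $V_j(x+x')\ge V_j(x)+V_j(x')$.

**Property 2 (Increments).** *Omitting terms with $x_i=0$, we have $\Phi(x)=\sum_i\sigma_ix_iA_i(x_i)$, where*

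$$A_i(x)=\sigma_i+2\sum_{h<i}\sigma_h\min\{1,x_h/x\}\le2\sum_{h\le i}\sigma_h.$$

For nonempty $S\subseteq\Gamma(j)$ and segment prices $\beta_i$, let $q(S)=\sum_{i\in S}\sigma_i$ and $\bar\beta(S)=\sum_{i\in S}\sigma_i\beta_i/q(S)$. The third property is a dual form of Lejeune and Turner's observation that a campaign facing fixed prices spreads evenly over a subset of its audience.

**Property 3 (Certificate).** *Suppose that $\beta_i\ge0$ and $U_j\ge0$ satisfy*

$$U_j/d_j+\bar\beta(S)\ge\rho\,p_j\big(b_j+a_jq(S)\big)\tag{3}$$

*for all $j$ and all nonempty $S\subseteq\Gamma(j)$. Then $\sum_jU_j+\sum_is_i\beta_i\ge\rho\,\mathrm{OPT}$.*

*Proof.* Take an optimal $x^*$, and let $S_\tau=\{i:x^*_{ij}>\tau\}$ and $q_\tau=q(S_\tau)$. By (2), $V_j(x^*)=p_j\hat s_j\int_0^\infty(b_jq_\tau+a_jq_\tau^2)\,d\tau$. Multiply (3) for $S_\tau$ by $\hat s_jq_\tau$ and integrate. Since $\hat s_j\int q_\tau\,d\tau\le d_j$, we get $U_j+\sum_is_i\beta_ix^*_{ij}\ge\rho V_j(x^*)$. Sum over $j$. □

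## 5. Serving Method

### 5.1. Key Algorithmic Ideas

We sell each segment to the campaigns at an internal price. Net revenue is then payments plus surplus. By Property 3, it suffices to clear the market and to give each campaign a buying rule whose surplus satisfies (3) against every price sequence.

Such a rule faces two threats. Prices may fall to zero within a sliver of the audience. Impressions may then stay free for an unknown fraction of the audience. Guarding against these threats consumes the fractions $\ln\frac1{1-\gamma}$ and $\gamma\operatorname{artanh}a$ of the demand, which explains (1).

The difficulty is to handle every other price sequence with no demand to spare. We do so by crediting the surplus earned at high prices against the purchases that a later price drop would require.

### 5.2. The Single-Campaign Subproblem

**THEOREM 2.** *Let $a_j<1$, and relax the supply constraints. There is a deterministic rule that sees each targeted segment's size and price $\beta_i\ge0$ and then requests a share. For every sequence of sizes and prices, its total request is at most $d_j$, and its surplus $U_j=V_j-\sum_is_i\beta_ix_i$ is nonnegative and satisfies (3) with $\rho=\rho(a_j)$.*

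We describe the rule for $a_j\le a^*$, and Appendix A.4 reduces the other case to this one. Drop the index $j$, measure prices in units of $p_j$, and measure quantities in units of $d_j$. Lay the targeted segments end to end on a time interval $[0,1]$, with segment $i$ lasting $\sigma_i$, and write $\beta_t$ for the price at time $t$. With $\gamma=\gamma(a)$, define

$$m=\gamma a,\qquad k=\gamma b,\qquad\lambda=\frac m{b(1-\gamma)},\qquad c(r)=\frac m{b+2ar}.$$

Let $\pi_t$ be the minimum of $k$ and all prices up to and including time $t$, and let $z_t=\beta_t-\pi_t$. The *target surplus rate* is $u_t=(m-z_t)^+$, subject to the adjustment below. The request for a segment is the sum of three kinds of purchases.

- **Pacing.** Buy at rate $c(r)$ whenever $c(r)\beta_t\le m$. The clock $r$ is the total time for which pacing has been on so far.
- **Top-ups.** If $u_t>(m-c(r)\beta_t)^+$, also buy at rate $e_t=\big(u_t-(m-c(r)\beta_t)^+\big)/(b-\beta_t)$. Otherwise, $e_t=0$.
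- **Blocks.** When a new segment lowers $\pi_t$ from $\pi^{\rm old}$ (initially $k$) to $\pi^{\rm new}$, buy

$$\int_{\pi^{\rm new}}^{\pi^{\rm old}}\frac{1-Y(y)}{b-y}\,dy,\qquad Y(y)=\big|\{t:\pi_t-u_t<y<\pi_t\}\big|.$$

Here $|\cdot|$ denotes length. For the values of $y$ in the integral, $Y(y)$ depends only on the past.

**Adjustment when $\lambda>4/5$.** Near $a^*$, the rule must postpone some surplus and make it up later. The *opening* lasts until $r=1/8$ or $t=1/2$, whichever comes first. Let $r^*$ be the clock when it ends.

- During the opening, if $\beta_t>m$ and $z_t\ge2m/7$, lower the target to $u_t=(6m/7-z_t)^+$.
- After the opening, raise it to $u_t=(m+P_t-z_t)^+$, where $P_t=2r^*\min\{m/7,\pi_t\}$.

We set $P_t=0$ during the opening, and throughout if $\lambda\le4/5$.

The proof of Theorem 2 is in Appendix A. It (1) shows that the rule is well defined, (2) verifies the surplus inequality, and (3) covers the top-ups with savings on blocks and with unused pacing.

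### 5.3. Algorithm

Let $a<1$, and fix an integer $L\ge3$ and a tolerance $\eta>0$. Split each campaign into $L$ copies with demand $d_j/L$, each running the rule of Theorem 2. Process each segment as follows.

1. If the shares requested at price zero total at most one, grant them and set $\beta_i=0$.
2. Otherwise, bisect on $[0,2\max_jp_j]$ to find $\beta^-<\beta^+$ such that the requests total more than one at $\beta^-$ and at most one at $\beta^+$. Continue until $\beta^+-\beta^-\le\eta$ and each copy's block differs by at most a share $1/L$ between the two prices.
3. Offer $\beta^+$ to all copies. Move them one at a time to $\beta^-$, stopping just before the total would exceed one. Grant the resulting requests and set $\beta_i=\beta^+$.

Step 2 is possible because nothing is requested at $2\max_jp_j$ and blocks are Lipschitz in the price.

**PROPOSITION 1.** *For $a<1$, this policy earns $R\ge(1-2/L)\rho(a)\,\mathrm{OPT}-\eta\sum_j\hat s_j$.*

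*Proof.* Pacing and top-ups have total rate at most one (Appendix A.1), so they give a copy a share of at most $\theta_j/L\le1/L$. Each move in Step 3 therefore changes the total by at most $2/L$. Hence payments on segment $i$ are at least $(1-2/L)s_i\beta_i-\eta s_i$.

Let $U_j$ be the total surplus of the copies of campaign $j$. Each copy faces prices of at most $\beta_i$, and $\rho(a_j)\ge\rho(a)$. Averaging over the copies gives (3) with $\rho=\rho(a)$. By Property 1, $R$ is at least surplus plus payments. Now apply Property 3. □

Since $\mathrm{OPT}\ge\max_jp_jd_j$, a large $L$ and a small $\eta$ prove the lower bound in Theorem 1(1).

### 5.4. The Critical Weight

At $a=1$, a campaign that has received nothing places almost no value on a small segment, so it must be given a start. We guarantee every campaign a small share and let it bid the average incremental value $A_i(x)$ of Property 2. A falling cap protects its demand. Appendix B specifies this auction and proves the following.

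**PROPOSITION 2.** *For $a=1$, there is a deterministic $(2-o(1))/\ln n$-competitive policy.*

For any $a$, the shares $x_{ij}=\theta_j/n$ are feasible and perfectly spread. They earn $\sum_jp_jd_j/n\ge\mathrm{OPT}/n$, which is the lower bound in Theorem 1(3).

## 6. Hard Instances

The next proposition completes the proof of Theorem 1.

**PROPOSITION 3.** *The following bounds hold even when all campaigns have the same price, demand and audience size.*

1. *If $a<1$, then $\limsup_n\rho_n(a)\le\gamma(a)$.*
2. *If $a\le1$, then $\rho_n(a)\le1-a+(2a+o(1))/\ln n$.*
3. *If $a>1$, then $\rho_n(a)\le C(a)/n$.*

See Appendix C for the proof. The first construction follows the triangular instance of Karp et al. (1990) with uncontested traffic of random duration. The second hides, among many rivals, a campaign that could have been served perfectly. The third exploits the fact that a campaign's first impressions lose money when $a>1$.

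## 7. Extensions

**Interleaved traffic.** Our guarantees persist when each segment arrives in many batches, mixed with those of other segments. Treat each batch as a segment. This cannot lower $\mathrm{OPT}$, and averaging the shares within a true segment cannot lower $\Phi$, because the minimum is concave.

**Aggregators.** Consider an aggregator with $a_j<1$ that buys at arbitrary market prices and whose supply constraints do not bind. By Theorem 2 and the proof of Property 3, its profit on campaign $j$ is at least $\rho(a_j)V_j(x^*)-\sum_is_i\beta_ix_i^*$ for every $x^*$ that respects the demand.

**Unknown audience sizes.** Without information on $\hat s_j$, no positive ratio is possible at $a=1$, even for one campaign. Take $d=p=1$ and segments of sizes $1,1,2,4,\ldots$, stopping after $T\in\{1,\ldots,L\}$ of them. Then $\mathrm{OPT}=1$. If the policy takes $\xi_t$ impressions of segment $t$ in expectation, Property 2 gives $\mathbb E[R]\le\sum_{t\le T}2^{t-T+1}\xi_t$. These bounds sum over $T$ to at most $4$, so the ratio is at most $4/L$.

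## 8. Conclusions

For divisible traffic and known audience sizes, we have determined the asymptotically optimal competitive ratio for net revenue in the single-period Gini model, up to a constant factor when $a>1$. A guarantee independent of the number of campaigns exists exactly when $a<1$. This gives publishers a concrete reason to keep the penalty weight below their lowest contract price.

These are worst-case statements, and our hard instances are heavily oversold. The exact ratio for a fixed number of campaigns remains open, as does the multi-period model with several Gini terms.

## Appendix A: Proof of Theorem 2

### A.1. Preliminaries

Until §A.4 we assume $a\le a^*$, so that $\gamma\le b$, $\lambda\le1$ and $a<0.484$. At a given time, write $c=c(r)$, $\varphi=b-\pi_t$ and $\omega=2ar/(b+2ar)$. Then

$$\varphi\ge b(1-\gamma)=\frac m\lambda\ge m,\qquad c=\frac mb(1-\omega)<\frac12,\qquad m-c\beta_t=c(\varphi-z_t)+m\omega.\tag{EC.1}$$

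Since $2a/b=2\lambda(1-\gamma)/\gamma$, equation (1) reads $F(\gamma,\lambda)=1$, where

$$F(\gamma,\lambda)=-\ln(1-\gamma)+\frac\gamma2\ln\Big(1+\frac{2\lambda(1-\gamma)}\gamma\Big).$$

The function $F$ increases in $\lambda$. It also increases in $\gamma$, because $\partial_\gamma F\ge\frac1{1-\gamma}-\frac\lambda{\gamma+2\lambda(1-\gamma)}>0$. Direct evaluation gives $F(0.56,2/3)>1.02$ and $F(0.536,4/5)>1.0008$. We therefore have:

- $1-\gamma>1/e$ in all cases, by (1).
- $1-\gamma>0.44$ if $\lambda>2/3$.
- $1-\gamma>0.464$ and $2a/b>1.385$ if $\lambda>4/5$.

In the last case $a>0.4$, so $\omega\ge2ar/(1+a)\ge2r/7$. As $r\ge r^*$ after the opening, we always have

$$P_t\le\min\{m\omega,\ m/28,\ \pi_t/4\}.\tag{EC.2}$$

Every target satisfies $u_t\le(m+P_t-z_t)^+$. If $z_t\ge m$, then (EC.1) and (EC.2) give $m-c\beta_t\ge c(m-z_t)+P_t\ge m-z_t+P_t$, so there is no top-up.

A top-up thus requires $z_t<m$. This implies $\beta_t<m+k=\gamma\le b$, so $e_t$ is well defined and pacing is on. At such times,

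$$c+e_t=\frac{u_t-m\omega}{\varphi-z_t}\le\frac{m-z_t}{\varphi-z_t}\le\frac m\varphi\le\lambda\le1.\tag{EC.3}$$

We also use two elementary inequalities, valid for $v,\epsilon>0$:

$$\ln(1+v)\ge\frac{2v}{2+v},\qquad\frac\epsilon v+\ln(1+v)\ge2\sqrt\epsilon-\frac\epsilon2.\tag{EC.4}$$

The second follows from the first and $\epsilon X+1/X\ge2\sqrt\epsilon$, with $X=1/v+1/2$.

### A.2. Surplus

Let $f(t)$ be the pacing rate, $\bar r$ the final clock, and $\pi$ the final value of $\pi_t$. In normalized units, every purchase earns $b$ per unit from the linear term of (2). The minimum is monotone and concave, so the other term is at least

$$a\iint\min\{f(s),f(t)\}\,ds\,dt=\int_0^{\bar r}2ar\,c(r)\,dr.$$

Pacing therefore earns surplus at rate $(m-c\beta_t)^+$, and top-ups raise this rate to at least $u_t$. Blocks earn at least

$$\int_\pi^k(1-Y(y))\,dy=k-\pi-\int_0^1\min\{u_t,\pi_t-\pi\}\,dt.$$

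Hence $U\ge k-\pi+\int_0^1(u_t-\pi_t+\pi)^+dt\ge0$.

Let $S$ be a set of times of length $q>0$. Inequality (3) states that $U+\bar\beta(S)\ge k+mq$. It suffices to prove $\int_SI_t\,dt\ge0$, where

$$I_t=(u_t-\pi_t+\pi)^++\frac{\beta_t-\pi}q-m\ \ge\ \max\{u_t+z_t,\ \beta_t-\pi\}-m+(1-q)z_t.$$

The inequality uses $1/q\ge2-q$ and $\beta_t-\pi\ge z_t$. Under the unadjusted target, $u_t+z_t\ge m$ and so $I_t\ge0$. This settles the case $\lambda\le4/5$.

Suppose that $\lambda>4/5$, and let $D=\min\{m/7,\pi\}$. After the opening, $I_t\ge P_t\ge2r^*D$, and these times fill at least $(q-\frac12)^+$ of $S$.

At a time with a lowered target, let $D_t=(m-\max\{u_t+z_t,\beta_t-\pi\})^+$. Then $D_t\le m/7$, and $D_t\le\pi$ because $\beta_t>m$. Also $z_t\ge2m/7\ge2D_t$. Thus $I_t\ge-D_t(2q-1)\ge-D(2q-1)^+$.

If $D_t>0$, then $z_t<m$ and pacing is on, so such times have total length at most $r^*$. We conclude that

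$$\int_SI_t\,dt\ge2r^*D(q-\tfrac12)^+-r^*D(2q-1)^+=0.$$

### A.3. Demand

Let $\zeta_t=\ln(1+\min\{u_t,\pi_t\}/\varphi)$. Since $0\le Y\le1$, Fubini's theorem bounds the total of the blocks by

$$\int_0^k\frac{1-Y(y)}{b-y}\,dy=\ln\frac1{1-\gamma}-\int_0^1\zeta_t\,dt.$$

Pacing uses $\int_0^{\bar r}c(r)\,dr\le\gamma\operatorname{artanh}a-c(1)(1-\bar r)$. By (1), it remains to prove

$$\int_0^1(e_t-\zeta_t)\,dt\le c(1)(1-\bar r).\tag{EC.5}$$

Consider a time with $e_t>0$. We show that $e_t\le\zeta_t$, except in Case 4 below.

**Case 1: $\beta_t\le m$.** Here $u_t\ge\pi_t$, so $\zeta_t=\ln(1+v)$ with $v=\pi_t/\varphi\le1$. Moreover,

$$e_t=\frac{\pi_t+P_t-(1-c)\beta_t}{b-\beta_t}.$$

This is nonincreasing in $\beta_t$, because $(1-c)b=b-m+m\omega\ge\pi_t+P_t$. Setting $\beta_t=\pi_t$ and using (EC.2) gives $e_t\le v/2+\min\{v/4,1/28\}$.

If $v\le2/3$, this is at most $3v/4\le2v/(2+v)$. Otherwise, it is at most $2v/3\le2v/(2+v)$. By (EC.4), $e_t\le\zeta_t$.

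In the remaining cases $\beta_t>m$. We now put $v=1-z_t/m\in(0,1]$, so that $mv<\pi_t$. From (EC.1) and the concavity of the logarithm,

$$\varphi-z_t\ge\varphi(1-\lambda+\lambda v),\qquad c\ge\frac m\varphi(1-\gamma)(1-\omega),\qquad\zeta_t\ge\frac m\varphi\ln\big(1+\min\{u_t/m,v\}\big).$$

By (EC.3), we have $e_t\le\zeta_t$ as soon as

$$\Psi:=\frac{u_t/m-\omega}{1-\lambda+\lambda v}-\ln\big(1+\min\{u_t/m,v\}\big)\le(1-\gamma)(1-\omega).$$

In particular, $\Psi\le1-\gamma-\omega$ suffices. The numerator in $\Psi$ is positive and the denominator lies in $[v,1]$.

**Case 2: $\beta_t>m$ and $\lambda\le4/5$.** Here $u_t=mv$. According as $\lambda\le2/3$ or $\lambda>2/3$,

$$\Psi+\omega\le\frac{3v}{1+2v}-\frac{2v}{2+v}\le0.36\qquad\text{or}\qquad\Psi+\omega\le\frac{5v}{1+4v}-\frac{2v}{2+v}\le0.44.$$

The numerical bounds are equivalent to $1.72v^2-2.2v+0.72\ge0$ and $4.76v^2-4.04v+0.88\ge0$, and both discriminants are negative. By §A.1, each bound is below $1-\gamma$.

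**Case 3: $\beta_t>m$, $\lambda>4/5$, and either the opening is in progress or $r\ge1/8$.** Recall that $1-\gamma>0.464$. There are three possibilities.

- In the opening with the unadjusted target, $v>5/7$. So $\Psi+\omega\le1-\ln(12/7)<0.462$.
- In the opening with the lowered target, $u_t/m=v-1/7>0$ and $\ln(1+v-\frac17)\ge\ln(1+v)-\frac17$. By (EC.4),
$$\Psi+\omega\le\frac87-\frac1{7v}-\ln(1+v)\le\frac87-\frac2{\sqrt7}+\frac1{14}<0.459.$$
- After the opening with $r\ge1/8$, the bound $2a/b>1.385$ gives $\omega>0.147>\frac19+\frac1{28}$. Also $v\le u_t/m\le v+\frac1{28}$. By (EC.4),
$$\Psi\le1-(\omega-0.147)-\frac1{9v}-\ln(1+v)\le0.536-\omega\le0.464(1-\omega).$$

**Case 4: $\beta_t>m$, $\lambda>4/5$, the opening is over, and $r<1/8$.** The opening must have ended at $t=1/2$, so $1-\bar r\ge\frac12-r^*\ge4(\frac18-r^*)$. Pacing is on, so the times in this case have total length at most $\frac18-r^*$.

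By (EC.3), $e_t\le\lambda-c(1/8)$. This is at most $4c(1)$, as we see by multiplying by $b/m$:

$$\frac1{1-\gamma}<2.16<\frac b{b+a/4}+\frac{4b}{1+a}.$$

Here the right side decreases in $a$ and exceeds $2.2$ at $a=0.484$. These times therefore contribute at most $4c(1)(\frac18-r^*)\le c(1)(1-\bar r)$, which proves (EC.5).

### A.4. Weights Above $a^*$

Let $a^*<a<1$, $b^*=1-a^*$ and $\kappa=b/b^*<1$. Run the rule for $a^*$ on the prices $\beta_t/\kappa$. Since $b=\kappa b^*$ and $a\ge\kappa a^*$, the true surplus is at least $\kappa$ times the simulated surplus. Using $\gamma(a^*)=b^*$,

$$U+\bar\beta(S)\ge\kappa b^*(b^*+a^*q)=b\big(1-a^*(1-q)\big)\ge b(b+aq).$$

This is (3) with $\rho=1-a$. □

## Appendix B: Proof of Proposition 2

### B.1. A Bound on Average Values

**LEMMA EC.1.** *If a campaign's shares all lie in $[\delta,H\delta]$ with $\delta>0$, then every $S\subseteq\Gamma(j)$ satisfies*

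$$\sum_{i\in S}\sigma_iA_i(x_i)\ge\frac{q(S)^2}{1+\frac12\ln H}.$$

*Proof.* Let $\Lambda=\ln H$, $v_i=\ln(x_i/\delta)\in[0,\Lambda]$ and $g(v)=\sum_{i\in S:\,v_i\le v}\sigma_ie^{v_i-v}$. The left side is at least

$$\sum_{h,i\in S}\sigma_h\sigma_ie^{-|v_h-v_i|}=2\int_0^\infty g^2=2\int_0^\Lambda g^2+g(\Lambda)^2.$$

Since $q(S)=\int_0^\infty g=\int_0^\Lambda g+g(\Lambda)$, the claim follows from the Cauchy–Schwarz inequality. □

### B.2. The Auction

Set

$$\epsilon=\frac1{\ln n},\qquad H=\frac n\epsilon,\qquad r_0=\frac\epsilon{\sqrt H},\qquad M=\ln\Big(1+\frac1{r_0}\Big),\qquad\kappa=\frac2{M+2}.$$

Then $M=(\frac12+o(1))\ln n$. For large $n$, we also have $M\ge1+\frac12\ln H$ and $1+1/r_0\le H$. Each campaign receives the sum of the shares won by two bidders.

The *volume bidder* has capacity $\kappa d_j$. It may take any share from zero up to its remaining capacity. It bids $p_jb_j(1-f)$, where $f$ is the fraction of its capacity used, including the current purchase.

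The *spread bidder* has capacity $(1-\kappa)d_j$. Let $\vartheta=(1-\kappa)\theta_j$. Number the campaign's segments consecutively, and let $x_i$ and $A_i$ refer to this bidder's shares alone. It bids $p_ja_jB_i(x)$, where $B_i(x)=2r_0+A_i(x)$, for a share $x\in[\delta,\bar x_i]$, where

$$r_i=r_0\exp\Big(\frac M\vartheta\sum_{h\le i}\sigma_hx_h\Big),\qquad\bar x_i=\frac\vartheta{M\sigma_i}\ln\Big(1+\frac{\sigma_i}{r_{i-1}}\Big),\qquad\delta=\frac1H\min\Big\{1,\frac\vartheta{Mr_0}\Big\}.$$

The cap is equivalent to $r_i\le r_{i-1}+\sigma_i$. So $r_i\le1+r_0$, which gives $\sum_i\sigma_ix_i\le\vartheta$, as the capacity requires. Also,

$$\delta\le\frac\vartheta{M(1+r_0)}\le\bar x_i\le\frac\vartheta{Mr_{i-1}}.$$

The interval is therefore nonempty, and all feasible shares lie in $[\delta,H\delta]$. The floors total at most $n/H=\epsilon$ on any segment.

For each segment, choose shares in these intervals, with total at most one, to maximize the sum of the integrals of the bid curves. The curves are continuous and nonincreasing, so the supply constraint has a multiplier $\beta_i\ge0$ with the following properties:

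- A bidder below its upper limit bids at most $\beta_i$.
- A bidder above its lower limit bids at least $\beta_i$.
- The segment is sold out if $\beta_i>0$.

### B.3. The Certificate

Fix $S\subseteq\Gamma(j)$ and let $q=q(S)$.

**Volume bidder.** Value its impressions at $p_jb_j$, and let $f$ be its final fill. All its segments have $\beta_i\ge p_jb_j(1-f)$, and its surplus $U_j'$ is at least $\kappa d_jp_jb_jf^2/2$. Thus

$$\frac{U_j'}{\kappa d_j}+\bar\beta(S)\ge\frac{p_jb_j}2.\tag{EC.6}$$

**Spread bidder.** Write $B_i=B_i(x_i)$ and define $U_j''=\sum_is_ix_i(p_ja_jB_i-\beta_i)^+$. For $h<i$, we have $\sigma_h\ge r_h-r_{h-1}$ and

$$\sigma_hx_h=\frac\vartheta M\ln\frac{r_h}{r_{h-1}}\ge\frac{\vartheta(r_h-r_{h-1})}{Mr_h}\ge(r_h-r_{h-1})x_i.$$

So $\sigma_h\min\{1,x_h/x_i\}\ge r_h-r_{h-1}$, and summing gives $B_i\ge\sigma_i+2r_{i-1}$. By (EC.4), $x_iB_i\ge2\vartheta/M$ whenever $x_i=\bar x_i$.

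Let $\tilde\beta_i=\beta_i/(p_ja_j)$ and $E_i=\tilde\beta_i+(qx_i/\vartheta)(B_i-\tilde\beta_i)^+$. If $x_i<\bar x_i$ or $qx_i\ge\vartheta$, then $E_i\ge B_i$. Otherwise, $E_i\ge(qx_i/\vartheta)B_i\ge2q/M$. Let $q'$ be the mass of the segments of $S$ of the first kind. By Lemma EC.1,

$$\sum_{i\in S}\sigma_iE_i\ge\frac{q'^2+2q(q-q')}M\ge\frac{q^2}M.$$

Multiplying by $p_ja_j/q$ gives

$$\frac{U_j''}{(1-\kappa)d_j}+\bar\beta(S)\ge\frac{p_ja_jq}M.\tag{EC.7}$$

Adding (EC.6) and (EC.7) with weights $\kappa$ and $1-\kappa$ yields (3) for $U_j=U_j'+U_j''$ and $\rho=1/(M+2)$.

### B.4. Net Revenue

Let $R'$ be the total value of the allocation when volume bidders' impressions count at $p_jb_j$ and spread bidders' impressions count at $p_ja_jB_i$. Every share sold is then worth at least $\beta_i$ per impression, except possibly shares at their floors. Hence

$$R'\ge\sum_jU_j+(1-\epsilon)\sum_is_i\beta_i\ge\frac{1-\epsilon}{M+2}\,\mathrm{OPT}.$$

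For a spread bidder, $x_hx_i\le H\delta\min\{x_h,x_i\}$ and $\Phi(x)\ge\delta$. So $(\sum_i\sigma_ix_i)^2\le H\Phi(x)^2$, and

$$\sum_i\sigma_ix_iB_i=\Phi(x)+2r_0\sum_i\sigma_ix_i\le(1+2\epsilon)\Phi(x).$$

Since $b_j\ge0$ and $\Phi$ is monotone, (2) gives $R'\le(1+2\epsilon)R$. The competitive ratio is at least $\frac{1-\epsilon}{(1+2\epsilon)(M+2)}=(2-o(1))/\ln n$. □

## Appendix C: Proof of Proposition 3

All campaigns have $p_j=\hat s_j=1$, with $\alpha=a$ and $b=1-a$. A $\rho$-competitive policy satisfies $\mathbb E[R]\ge\rho\,\mathbb E[\mathrm{OPT}]$ under any distribution of instances, so we may use random instances.

Every instance ends with *padding*. If campaign $j$ still lacks $o_j\le1$ of its audience, cut $[0,\max_jo_j]$ into segments at the points $o_j$ and let $j$ target $[0,o_j]$. All audience sizes are then exactly one. Padding has total supply at most one, so by Property 2 it adds at most $b+2a=1+a$ to $R$.

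### C.1. Part 1

Take $K$ independent groups of $N$ campaigns, each with demand $d=1/(NL)$, and fix $N_0<N$. Each group goes through two stages.

1. For $\ell=N,N-1,\ldots,N_0+1$, a segment of size $d$ arrives, targeted by the $\ell$ remaining campaigns. One of them is then eliminated uniformly at random.
2. Each survivor in turn receives an independent random number of private segments of size $1/L$, numbered $t=2,\ldots,L$. It reaches number $t$ with probability $Q_t=b/(b+2at/L)$.

By Property 2, a first-stage impression is worth at most $b+2/L$, and an impression from private segment $t$ is worth at most $b+2at/L$.

Fix the policy's random bits and the history before a survivor's turn. The policy then has a plan to take $\xi_t$ impressions if segment $t$ arrives, and $\sum_t\xi_t$ is at most the remaining demand. The plan's expected value is at most $\sum_tQ_t\xi_t(b+2at/L)=b\sum_t\xi_t$. So each survivor contributes at most $(b+2/L)d$ in expectation over both stages.

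An impression allocated when $\ell$ campaigns remain goes to a campaign that is later eliminated with probability $1-N_0/\ell$. The expected value of a group before padding is therefore at most

$$\Big(b+\frac2L\Big)d\Big(N-N_0\sum_{\ell=N_0+1}^N\frac1\ell\Big).$$

In hindsight, give each eliminated campaign its last first-stage segment, and spread each survivor's demand evenly over its private segments, if it has any. Per group, this earns in expectation at least

$$d\Big[(N-N_0)b+N_0\Big(bQ_2+\frac aL\sum_{t=2}^LQ_t\Big)\Big].$$

Let $K\to\infty$, so that padding is negligible. Then let $L\to\infty$, so that $Q_2\to1$ and $\frac aL\sum_tQ_t\to b\operatorname{artanh}a$. Finally, let $N\to\infty$ with $N_0/N\to\nu=1-\gamma(a)$. The ratio of the two bounds tends to

$$\frac{1-\nu\ln(1/\nu)}{1+\nu\operatorname{artanh}a},$$

which equals $\gamma(a)$ by (1). □

### C.2. Part 2

Take $K=\lceil\ln^2n\rceil$ groups of $N=\lfloor n/K\rfloor$ campaigns with demand one. Let $H_N=\sum_{\ell\le N}1/\ell$. In each group, for $\ell=N,\ldots,1$, a segment of size $\sigma_\ell=1/(\ell H_N)$ arrives, targeted by the $\ell$ remaining campaigns. One of them is then eliminated uniformly at random. The last campaign in each group could have received its whole audience, so $\mathrm{OPT}\ge K$.

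Let $h\ge\ell$. The campaigns present in round $\ell$ form a uniformly random subset of those present in round $h$, independent of the shares chosen in round $h$. So $\mathbb E\sum_j\min\{x_{hj},x_{\ell j}\}\le\ell/h$. Before padding, a group therefore has

$$\mathbb E\sum_j\Phi_j\le\sum_{h,\ell}\sigma_h\sigma_\ell\frac{\min\{h,\ell\}}{\max\{h,\ell\}}=\frac1{H_N^2}\sum_{h=1}^N\frac{2h-1}{h^2}\le\frac2{H_N}.$$

The group's supply is one and $b\ge0$. Hence $\rho_n(a)\le b+2a/H_N+2/K$, where $H_N=(1+o(1))\ln n$. □

### C.3. Part 3

Choose an integer $L\ge2a/(a-1)$, and take $n$ campaigns with demand one. Instance $T\in\{1,\ldots,L\}$ has $T$ rounds, followed by padding. In each round, every campaign receives a private segment of size $1/L$.

Let $X_t$ be the expected sum of the shares chosen in round $t$, which is the same for all $T\ge t$. Since $b\le-2a/L$, Property 2 shows that round $t$ adds at most $\frac a{L^2}\big(-X_t+2\sum_{t'<t}X_{t'}\big)$ in expectation.

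A policy with a positive ratio has $\mathbb E[R]\ge0$ on every instance. Therefore

$$X_T\le\frac{(1+a)L^2}a+2L\sum_{t<T}X_t,\qquad T=1,\ldots,L.$$

By induction, $\sum_tX_t$ is at most a constant $C(a)$. On instance $L$ there is no padding, $\mathrm{OPT}=n$, and $\mathbb E[R]\le\sum_tX_t/L\le C(a)$. □
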